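\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremsym}{Theorem 1}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\Iso}{\mathrm{ISO}}
\newcommand{\fnorm}[1]{\left\Vert#1\right\Vert_F}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Exact Recovery\\ for Procrustes Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Procrustes matching (PM) asks for the orthogonal map and the relabeling that best align two point clouds. Dym and Lipman proved that for congruent generic clouds the semidefinite relaxation PM-SDP is exact. In the asymmetric case its only solution is the true one. In general, the true orthogonal maps are the extreme points of the set of relaxed ones.

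We give a short proof of this theorem under the same hypotheses. We view a solution of PM-SDP as a pair of random matrices. The mean squares of their entries form two doubly stochastic matrices, and a single identity supplies fixed vectors for both. A one-line lemma then restricts their supports, and the theorem follows. The same viewpoint gives a cloud of sixteen points in $\RR^4$ which shows that the faithfulness hypothesis of the theorem cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two samplings of one shape will usually differ both in their position in space and in the order of their points. To compare point clouds $P,Q\in\RR^{d\times n}$, with one point in each column, one therefore minimizes over the orthogonal group $\OO(d)$ and the permutation matrices $\Pi_n$:
\begin{equation}\label{e:PM}
\dist^2(P,Q)=\min_{R\in\OO(d),\ X\in\Pi_n}\fnorm{RP-QX}^2 .
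\end{equation}
This non-convex problem is called Procrustes matching (PM).

Maron, Dym, Kezurer, Kovalsky and Lipman \cite{Maron} introduced a semidefinite relaxation of \eqref{e:PM}, named PM-SDP. Dym and Lipman \cite{DL} showed that it recovers the minimizers when $\dist(P,Q)=0$ and $P$ is \emph{generic}, even if $P$ has symmetries. The purpose of this paper is to prove their theorem more simply. The meaning of `generic' is recalled in Section~\ref{sub:conditions}.

\subsection{Main results}

We keep the terminology of \cite{DL}. Suppose that $\dist(P,Q)=0$. The minimizers of PM are the \emph{exact solutions}, and they form the set $\Iso(P,Q)$. The minimizers of PM-SDP are the \emph{convex exact solutions}, and they form the set $\N(P,Q)$. The $R$ coordinates of the members of these sets form $\Iso_R(P,Q)$ and $\N_R(P,Q)$. A \emph{symmetry} of $P$ is a member of $\Iso_R(P,P)$, and $P$ is \emph{asymmetric} if its only symmetry is the identity.

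The following two statements make up \cite[Theorem~2]{DL}.

\begin{theorem}[asymmetric version]\label{th:main}
Let $\dist(P,Q)=0$, with $P$ generic and asymmetric. Then PM has just one exact solution, and this is also the only solution of PM-SDP.
\end{theorem}

\begin{theoremsym}[symmetric version]
Let $\dist(P,Q)=0$, with $P$ generic. Then
\[
\N_R(P,Q)=\conv\Iso_R(P,Q)\qquad\text{and}\qquad \ext\N_R(P,Q)=\Iso_R(P,Q).
\]
\end{theoremsym}

Our proof is built on one identity, equation \eqref{e:key}, obtained by squaring an entry of $RP=QX$ and averaging. Summed over the points, it says that the eigenvalues of $PP^T$ are fixed by a doubly stochastic matrix. This forces the relaxed $R$ to be diagonal. With $R$ diagonal, the same identity says that the squared coordinates of the points are fixed by a second doubly stochastic matrix. This forces each point to be matched only with its own reflections. Sampling the match of one suitable point then expresses the relaxed $R$ as an average of symmetries.

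One of the three genericity conditions is called faithfulness, and \cite[Section~1.2]{DL} asks whether it can be removed. As a by-product we find that it cannot.

\begin{proposition}\label{p:example}
There is an asymmetric cloud $P$ of sixteen distinct points in $\RR^4$, such that $PP^T$ has simple spectrum and $0\in\N_R(P,P)$.
\end{proposition}

\paragraph{Related work}
The closest work is the original proof in \cite{DL}, which is the only earlier proof of the full theorem that we know. Dym \cite{Dym} later adapted parts of it to graph matching. We take from \cite{DL} the choice of coordinates, the two intermediate statements \eqref{e:diagonal} and \eqref{e:signs}, and the idea of reading convex weights off the column of a faithful point. Identity \eqref{e:key} and the conclusion of Lemma~\ref{l:fixed} also occur there, in the proof of the last part of \cite[Lemma~7]{DL}, after diagonality has been established by other means.

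Our main observation is that this identity and this lemma suffice for the whole theorem. In \cite{DL} three different arguments are used: an expansion of the commutator of $R$ with $PP^T$ for diagonality, a Birkhoff decomposition for the support of the relaxed permutation, and a linear optimization over doubly stochastic matrices for its uniqueness \cite[Lemmas~7 and~8]{DL}. Here each is an application of Lemma~\ref{l:fixed}, whose proof is one line. Working with random matrices also removes the preparatory calculus of moment functionals and truncated ideals \cite[Section~2.2 and Propositions~5 and~6]{DL}, and one random sign matrix replaces the two-stage convex decomposition at the end.

The tools themselves are standard. Matching a degree-two moment functional with a Gaussian is known as the quadratic sampling lemma; see \cite{BS,Luo}. Squaring the entries of an orthogonal matrix to obtain a doubly stochastic one is the device used by Hoffman and Wielandt \cite{HW}. The proof of Lemma~\ref{l:fixed} is the Dirichlet form identity for Markov chains \cite[Chapter~13]{LP}. Proposition~\ref{p:example} uses parity constraints to defeat a relaxation, as in \cite{CFI,Grigoriev}. For the relation between simple spectrum and linear systems over $\mathbb{Z}_2$, and the failure of Weisfeiler--Leman tests in that setting, see \cite{HDS}. None of these works is needed to check the proofs below.

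\subsection{Conditions}\label{sub:conditions}

As in \cite{DL}, the cloud $P$ is \emph{generic} if it meets three conditions.
\begin{enumerate}
\item \emph{Distinct points.} No two columns of $P$ are equal.
\item \emph{Simple spectrum.} The eigenvalues $\lambda_1,\dots,\lambda_d$ of $PP^T$ are distinct.
\item \emph{Faithfulness.} Some column of $P$ is faithful.
\end{enumerate}
To explain the last condition, call $H$ a \emph{sign matrix} if, in an orthonormal eigenbasis of $PP^T$, it is diagonal with diagonal entries $\pm1$. A column $p$ of $P$ is \emph{faithful} if every sign matrix that takes $p$ to a column of $P$ is a symmetry of $P$. Some coordinates of a faithful point may be zero.

\subsection{Paper organization}

Section~\ref{sec:relaxation} defines PM-SDP and restates it in terms of random matrices. Section~\ref{sec:properties} contains the lemma and the choice of coordinates. Theorem~\ref{th:main} is proved in Section~\ref{sec:recovery}. Section~\ref{sec:example}, which is not needed for the theorem, proves Proposition~\ref{p:example}.

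\subsection{Notation}

For a matrix $A$ we write $A_j$ for column $j$ and $A_{i\star}$ for row $i$. The all-ones column vector is $\one$, and $\diag(v)$ is the diagonal matrix with diagonal $v$. A square matrix is \emph{doubly stochastic} if its entries are non-negative and all its rows and columns sum to one. The convex hull and the set of extreme points are denoted by $\conv$ and $\ext$. Equalities between random variables hold almost surely.

\section{Convex relaxation}\label{sec:relaxation}

\subsection{The semidefinite program}

Let $x$ be the vector of all entries of $R$ and $X$. The unknown of PM-SDP is a linear functional $\mu$ on the polynomials of degree at most two in $x$. It acts on matrices entry by entry, and its $R$ coordinate is $\mu[R]$. The program is
\begin{subequations}\label{e:SDP}
\begin{align}
\min_\mu\quad & \mu\bigl[\fnorm{RP-QX}^2\bigr]\\
\text{s.t.}\quad & \mu[X]\one=\one,\qquad \one^T\mu[X]=\one^T, \label{e:sums}\\
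& \mu[X_jX_j^T]=\diag(\mu[X_j]),\qquad j=1,\dots,n, \label{e:columns}\\
& \mu[RR^T]=\mu[R^TR]=I_d, \label{e:orth}\\
& \mu[1]=1,\qquad \mu[f^2]\ge0\ \text{ whenever }\deg f\le1. \label{e:psd}
\end{align}
\end{subequations}
The objective is non-negative by \eqref{e:psd}. We identify an exact solution with the functional that evaluates polynomials at it. This functional is feasible and has objective zero. So when $\dist(P,Q)=0$, the set $\N(P,Q)$ consists of the feasible $\mu$ with objective zero. It is convex, and hence
\begin{equation}\label{e:easy}
\conv\Iso_R(P,Q)\subseteq\N_R(P,Q).
\end{equation}

\subsection{Solutions as random matrices}\label{sub:random}

Let $\mu$ be feasible, and put $m=\mu[x]$ and $C=\mu[(x-m)(x-m)^T]$. The matrix $C$ is positive semidefinite, because $a^TCa=\mu[(a^T(x-m))^2]\ge0$ for every vector $a$. A Gaussian vector with mean $m$ and covariance $C$ has the same moments as $\mu$ up to degree two. We may therefore regard $R$ and $X$ as random matrices, and $\mu$ as the expectation $\E$. Their values need not lie in $\OO(d)$ or $\Pi_n$. However, if the objective is zero then
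\[
RP=QX\quad\text{almost surely.}
\]

\section{Properties of the relaxation}\label{sec:properties}

\subsection{Two doubly stochastic matrices}

For a feasible random pair $(R,X)$ define
\[
T_{ik}=\E[R_{ik}^2],\qquad S_{\ell j}=\E[X_{\ell j}^2].
\]
The matrix $T$ is doubly stochastic by \eqref{e:orth}. By \eqref{e:columns} we have $S=\E[X]$, so $S$ is doubly stochastic by \eqref{e:sums}. We need only one fact about such matrices.

\begin{lemma}\label{l:fixed}
Let $A$ be doubly stochastic, and suppose that $Av=v$ or $A^Tv=v$. Then $v_a=v_b$ whenever $A_{ab}>0$.
\end{lemma}

\begin{proof}
We have $\sum_{a,b}A_{ab}(v_a-v_b)^2=2v^Tv-2v^TAv=0$, and no term is negative.
\end{proof}

\subsection{Choice of coordinates}\label{sub:coordinates}

Let $(R_0,X_0)$ be an exact solution, so that $Q=R_0PX_0^T$, and choose $U\in\OO(d)$ with $UPP^TU^T$ diagonal. Put
\[
\hat P=UP,\qquad \hat R=UR_0^TRU^T,\qquad \hat X=X_0^TX .
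\]
This invertible linear substitution multiplies $R$ by fixed orthogonal matrices and permutes the rows of $X$, so it preserves the constraints of \eqref{e:PM} and \eqref{e:SDP}. It preserves the objectives too, since $\hat R\hat P-\hat P\hat X=UR_0^T(RP-QX)$. Genericity and asymmetry do not depend on the orthonormal basis in which $P$ is written. Thus in proving Theorem~\ref{th:main} we may assume that
\[
Q=P,\qquad PP^T=\diag(\lambda),\qquad\text{where }\lambda=(\lambda_1,\dots,\lambda_d)^T .
\]

\section{Exact recovery}\label{sec:recovery}

Let $P=Q$ be generic and normalized as above, and let the random pair $(R,X)$ represent a convex exact solution. Square the $(i,j)$ entry of $RP=PX$ and take expectations. By \eqref{e:columns} the cross terms on the right vanish, and we get
\begin{equation}\label{e:key}
\E\bigl[(RP)_{ij}^2\bigr]=\sum_{\ell}P_{i\ell}^2\,S_{\ell j}.
\end{equation}

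\begin{proof}[Proof of Theorem~\ref{th:main}, symmetric version]
Sum \eqref{e:key} over $j$. The left side becomes $\E[R_{i\star}PP^T(R_{i\star})^T]=\sum_kT_{ik}\lambda_k$, and the right side becomes $\sum_\ell P_{i\ell}^2=\lambda_i$. So $T\lambda=\lambda$. The $\lambda_i$ are distinct, so Lemma~\ref{l:fixed} gives $T=I_d$. In other words,
\begin{equation}\label{e:diagonal}
R\text{ is diagonal, and }\E[R_{ii}^2]=1\text{ for all }i.
\end{equation}
The left side of \eqref{e:key} therefore equals $P_{ij}^2$. Now \eqref{e:key} says that $S^T$ fixes the vector $(P_{i1}^2,\dots,P_{in}^2)^T$, and Lemma~\ref{l:fixed} gives
\begin{equation}\label{e:signs}
S_{\ell j}>0\quad\Longrightarrow\quad |P_{i\ell}|=|P_{ij}|\text{ for all }i.
\end{equation}

Let $P_j$ be a faithful point. Draw an index $L$, equal to $\ell$ with probability $S_{\ell j}$, and define a random diagonal matrix $H$ by
\[
H_{ii}=\begin{cases}
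P_{iL}/P_{ij} & \text{if }P_{ij}\ne0,\\
\text{a random sign with mean }\E[R_{ii}] & \text{if }P_{ij}=0.
\end{cases}
\]
Such a random sign exists because $|\E[R_{ii}]|\le1$ by \eqref{e:diagonal}. By \eqref{e:signs}, $H$ is a sign matrix and $HP_j=P_L$. Since $P_j$ is faithful, every value of $H$ is a symmetry of $P$. Taking expectations in the $(i,j)$ entry of $RP=PX$ gives
\[
\E[R_{ii}]\,P_{ij}=\sum_\ell P_{i\ell}S_{\ell j}=\E[P_{iL}],
\]
so $\E[H_{ii}]=\E[R_{ii}]$ also when $P_{ij}\neq0$. Hence $\E[R]=\E[H]\in\conv\Iso_R$. Together with \eqref{e:easy}, this proves $\N_R=\conv\Iso_R$.

Finally, $\Iso_R$ lies on the sphere of Frobenius radius $\sqrt d$, and any subset of a Euclidean sphere is the set of extreme points of its convex hull.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, asymmetric version]
The symmetric version gives $\E[R]=I_d$. Averaging $RP=PX$ then gives $P=PS$. By Lemma~\ref{l:fixed}, applied to each row of $P$, we have $P_\ell=P_j$ whenever $S_{\ell j}>0$. The points are distinct, so $S=I_n$. Since $\E[R]=T=I_d$ and $\E[X]=S=I_n$, every entry of $R$ and $X$ has variance zero. Thus every convex exact solution, and in particular every exact solution, equals $(I_d,I_n)$.
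\end{proof}

\section{An unfaithful point cloud}\label{sec:example}

The expectation of any square-integrable random pair $(R,X)$ satisfies \eqref{e:psd}. Random matrices can therefore be used to construct solutions of PM-SDP as well as to analyze them.

\begin{proof}[Proof of Proposition~\ref{p:example}]
For $a=1,\dots,4$, let $V_a\subset\RR^4$ consist of the four vectors whose coordinate $a$ is zero and whose other coordinates are signs with product $1$. Each $V_a$ is a regular tetrahedron. Writing $e_a$ for the standard basis vectors, we have
\begin{equation}\label{e:tetra}
\sum_{u\in V_a}u=0,\qquad \sum_{u\in V_a}uu^T=4(I_4-e_ae_a^T),\qquad 1+u^Tw=4\delta_{uw}\quad(u,w\in V_a).
\end{equation}
Put $B=\diag(1,2,3,4)$, and let $P$ have the sixteen distinct columns $P_v=Bv$, indexed by $v\in V_1\cup\dots\cup V_4$. Then $PP^T=12B^2$ has simple spectrum.

A symmetry of $P$ commutes with $PP^T$, so it is a sign matrix. It must preserve each $V_a$, so any three of its four signs have product $1$. All four signs are then equal, and hence equal to $1$. Thus $P$ is asymmetric.

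Now let $R$ be diagonal with independent uniform signs on the diagonal, and set
\[
X_{uv}=\begin{cases}
\frac14(1+u^TRv) & \text{if $u$ and $v$ lie in the same }V_a,\\
0 & \text{otherwise.}
\end{cases}
\]
Constraint \eqref{e:orth} holds because $R$ is orthogonal. Constraint \eqref{e:sums} holds because $\E[X_{uv}]=\frac14$ for $u,v\in V_a$. For $u,v,w\in V_a$, the identities \eqref{e:tetra} give
\begin{gather*}
\E[X_{uv}X_{wv}]=\frac1{16}\Bigl(1+\sum_iu_iw_iv_i^2\Bigr)=\frac1{16}(1+u^Tw)=\frac14\delta_{uw},\\
(PX)_v=\frac14B\sum_{u\in V_a}u\,(1+u^TRv)=B(I_4-e_ae_a^T)Rv=RBv=(RP)_v .
\end{gather*}
The first line verifies \eqref{e:columns}, and the second shows that the objective is zero. So $(R,X)$ defines a convex exact solution, and its $R$ coordinate is $\E[R]=0$.
\end{proof}

\end{document}
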